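# A Positivstellensatz for Sliceable Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hildebrand, Weismantel and Zemmer derive approximation schemes from *sliceable* functions, which are nearly constant wherever finitely many affine forms are nearly constant. They introduce these functions by analogy with sums of squares. We show that for polynomials the analogy is an equivalence. A nonnegative polynomial is sliceable over the real points of a polyhedron if and only if it divides a nonzero nonnegative combination of products of the constraints and of squares of affine forms. In fixed dimension and degree, the degree of this certificate and the slicing parameters are polynomially related, independently of all coefficients. We also determine exactly when Hilbert's 17th problem can be solved with squares of products of affine forms. The criterion is decidable. It holds for the Motzkin polynomial and for all nonnegative forms with nondegenerate zeros, and it fails for the sliceable polynomial $1+xy+x^2y^2$.

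## 1 Introduction

Consider a polynomial $f\neq0$ that is nonnegative on a polyhedron
$$P=\{x\in\mathbb R^n: g_1(x)\ge0,\dots,g_m(x)\ge0\}.$$
We assume that $P$ has interior points, and we allow $m=0$. All affine and linear forms in this paper are real and nonzero.

Hildebrand, Weismantel and Zemmer [11] minimize nonlinear functions over the integer points of a polytope by cutting it along geometrically spaced level sets of affine forms, following Papadimitriou and Yannakakis [12]. Their scheme for quadratic forms has since been superseded by exact algorithms [2, 16], and related subdivisions give range-relative approximations for all polynomials [10]. Our subject is the class of functions on which their framework rests.

**Definition 1.1.** We call $f$ *sliceable* over $P$, with affine forms $L_1,\dots,L_l$ and an integer $\zeta\ge1$, if for all $0<\epsilon\le1$ and $x,y\in P$,
$$|L_j(y)-L_j(x)|\le\tfrac{\epsilon}{\zeta}|L_j(x)|\ \text{ for all } j\quad\Longrightarrow\quad f(y)\le(1+\epsilon)f(x).$$

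The definition in [11] uses integer forms and tests only integer points. We test real points because we are looking for algebraic identities. With integer forms, Definition 1.1 implies the original condition for $\epsilon\le1$. For homogeneous polynomials over $\mathbb R^n$ the two are equivalent (Remark 2.3).

In [11], sliceable functions are built from squares of affine forms by sums, products, quotients and powers. We ask which polynomials are sliceable, and which of them these rules reach.

A *split sum* of degree at most $D$ in $g$ and $L$ is an expression
$$\sum_{|\alpha|+2|\beta|\le D}c_{\alpha\beta}\;g_1^{\alpha_1}\cdots g_m^{\alpha_m}\,L_1^{2\beta_1}\cdots L_l^{2\beta_l}$$
with nonnegative integer exponents and coefficients $c_{\alpha\beta}\ge0$, not all zero. It is positive at every point of $P$ where none of the forms vanishes.

**Theorem 1.2.** *For all $n,d\ge1$ there is a constant $c$ such that the following hold whenever $\deg f\le d$.*

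1. *If $f$ is sliceable over $P$ with $L_1,\dots,L_l$ and $\zeta$, then $f$ divides a split sum in $g$ and $L$ of degree at most $(l+m+\zeta+1)^c$.*
2. *If $f$ divides a split sum in $g$ and $L$ of degree at most $D$, where $D\ge1$, then $f$ is sliceable over $P$ with the forms $g_i,L_j$ and $\zeta=2dD$.*

By Carathéodory's theorem, a split sum needs at most $\binom{n+D}{n}$ terms. For rational data the certificate can be chosen rational, since it solves a linear system with sign constraints. Thus, in fixed dimension and degree, a polynomial has a slicing with polynomially bounded $l$ and $\zeta$ exactly when it has a certificate with polynomially many terms and factors.

For $P=\mathbb R^n$, split sums are sums of squares of products of affine forms. Our second result decides when the cofactor in Theorem 1.2 can be a split sum as well.

Let $F$ be the homogenization of $f$, of even degree $d=\deg f$. For an ordered basis $v=(v_0,\dots,v_n)$ of $\mathbb R^{n+1}$, put
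$$z_v(\rho)=v_0+\rho_1v_1+\rho_1\rho_2v_2+\dots+\rho_1\cdots\rho_nv_n,\qquad F_v(\rho)=F(z_v(\rho)).$$
We say that $F_v$ *dominates* a monomial $\rho^s$ if $|\rho^s|\le CF_v(\rho)$ near $\rho=0$ for some $C>0$.

**Theorem 1.3.** *Let $P=\mathbb R^n$.*

1. *The polynomial $f$ is sliceable if and only if every $F_v$ dominates all monomials occurring in it.*
2. *The following are equivalent.*
   - *(a) $f$ is a quotient of two sums of squares of products of affine forms.*
   - *(b) Outside finitely many hyperplanes, $f$ agrees with a function built from squares of affine forms by sums, products and real powers.*
   - *(c) Whenever $\rho^s$ occurs in some $F_v$, this $F_v$ dominates $\rho^{2\lfloor s/2\rfloor}$, the monomial with all exponents rounded down to even numbers.*

In particular, the rules of [11] miss some sliceable polynomials (Example 3.4), and taking roots never produces an additional polynomial.

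Certificates built from affine forms are classical under strict positivity. They were given by Pólya [13] for simplices, by Handelman [9] for polytopes, and by Reznick [14], whose theorem implies (a) when $F$ is positive definite.

In the presence of zeros, the closest results we know concern monomials on the orthant. Handelman [8] characterized the polynomials having a nonzero multiple with nonnegative coefficients. This gives Theorem 1.2(1), without the degree bound, when all forms and constraints are coordinates. Einsiedler and Tuncel [6] extended his result to ideals, and Castle, Powers and Reznick [3] treated Pólya's multiplier with degree bounds. Theorems 1.2 and 1.3 allow arbitrary affine forms, whose sign changes cause the parity condition (c). Unlike the piecewise certificates of [1], each of ours is a single identity.

**Corollary 1.4.** *Let $P=\mathbb R^n$.*

1. *For polynomials with rational coefficients, sliceability and property (a) are decidable.*
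2. *Suppose that at every real zero $z\ne0$ of $F$, the lowest-order homogeneous part of $h\mapsto F(z+h)$ is positive for $h\notin\mathbb Rz$. Then (a) holds.*

Part 2 covers every nonnegative form whose real projective zeros are nondegenerate, such as the Robinson form.

*Proof of Corollary 1.4.* For given $n$ and $d$, both domination conditions in Theorem 1.3 are first-order statements over the reals. Tarski's decision procedure gives part 1.

For part 2, fix $v$. Whether or not $F(v_0)=0$, the hypothesis gives $F_v=\rho_1^{2a}q$ for some $a\ge0$ and some polynomial $q$ with $q(0)>0$. Every monomial of $F_v$ is a multiple of $\rho_1^{2a}$, and remains one after rounding. Hence (c) holds. ∎

Section 2 develops a method for removing cancellation and proves Theorem 1.2. Section 3 combines this method with a gluing argument to prove Theorem 1.3.

## 2 Sliceable Polynomials and Split Sums

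For a Laurent polynomial $E$, let $\widehat E$ be obtained by replacing each coefficient by its absolute value. At positive points, this operation is subadditive and submultiplicative. We repeatedly use that, for polynomials of bounded degree in a fixed number of variables, the maximum modulus on a fixed box is comparable to any norm of the coefficients.

The first lemma is an effective version of Handelman's theorem [8]. Comparing high powers after multiplication by an auxiliary factor is an idea from Strassen's Positivstellensatz and its extensions [7]. Our estimate uses the method of types.

**Lemma 2.1.** *Let $E\ne0$ be a Laurent polynomial in $u_1,\dots,u_k$ with at most $t$ terms and all exponents in $[-a,a]$. Suppose that $\widehat E\le\kappa E$ on $(0,\infty)^k$, where $\kappa\ge1$. Then there is a Laurent polynomial $H\neq0$ such that $H$ and $HE$ have nonnegative coefficients. The exponents of $H$ are bounded in absolute value by a polynomial in $a,k,t,\kappa$.*

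*Proof.* Separate positive and negative terms as $E=A-B$. Then $B\le(1-1/\kappa)A$ on the positive orthant. Decreasing $t$ if necessary, write $A=\sum_{i=1}^tc_iu^{\alpha_i}$ with $c_i>0$.

For integers $p\ge1$ and $\gamma\in\mathbb Z^k$, let $\mu_p(\gamma)=\inf_{u>0}A(u)^p/u^\gamma$. Geometric programming duality states that
$$\mu_p(\gamma)=\max\Big\{\prod_i\Big(\frac{pc_i}{\xi_i}\Big)^{\xi_i}:\ \xi\in\mathbb R^t_{\ge0},\ \sum_i\xi_i=p,\ \sum_i\xi_i\alpha_i=\gamma\Big\}.\tag{2.1}$$
Here factors with exponent zero equal $1$, and an empty maximum is $0$. This is the minimax theorem applied to the identity $p\log A(e^w)=\max_\xi\sum_i\xi_i(\log(pc_i/\xi_i)+\alpha_i\cdot w)$, where $\xi\ge0$ and $\sum_i\xi_i=p$.

Put $W=\sum_\gamma\mu_t(\gamma)u^\gamma$. This Laurent polynomial is nonzero and has at most $(2at+1)^k$ terms, each at most $A^t$ on the positive orthant. Hence, for $N\ge1$, the coefficient of $u^\gamma$ in $WB^N$ satisfies
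$$[u^\gamma]\,WB^N\le\inf_{u>0}\frac{WB^N}{u^\gamma}\le(2at+1)^ke^{-N/\kappa}\mu_{N+t}(\gamma).\tag{2.2}$$

Let $p=N+t$, suppose that $\mu_p(\gamma)>0$, and let $\xi$ attain (2.1). Since $\sum_i\lfloor\xi_i\rfloor\ge N$, there are integers $0\le q_i\le\xi_i$ with sum $N$. Put $\eta=\xi-q$. Then $\sum_i\eta_i=t$, and $\gamma'=\sum_i\eta_i\alpha_i=\gamma-\sum_iq_i\alpha_i$ is integral.

The standard multinomial bound [4, Theorem 11.1.3] reads
$$\prod_i(N/q_i)^{q_i}\le(N+1)^t\binom{N}{q_1,\dots,q_t}.$$
Using $\xi\ge q$, $\xi\ge\eta$, and (2.1) for $\mu_t(\gamma')$, we obtain
$$\begin{aligned}
\mu_p(\gamma)&\le\Big(\frac pN\Big)^N\Big(\frac pt\Big)^t\prod_i\Big(\frac{Nc_i}{q_i}\Big)^{q_i}\prod_i\Big(\frac{tc_i}{\eta_i}\Big)^{\eta_i}\\
&\le e^t(N+1)^{2t}\binom{N}{q_1,\dots,q_t}\prod_ic_i^{q_i}\cdot\mu_t(\gamma')\\
&\le e^t(N+1)^{2t}\,[u^\gamma]\,WA^N.
\end{aligned}$$
Together with (2.2), this shows that $W(A^N-B^N)$ has nonnegative coefficients as soon as
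$$N/\kappa\ge k\log(2at+1)+t+2t\log(N+1).$$
Some polynomially bounded $N$ satisfies this inequality. Take $H=W\sum_{i=0}^{N-1}A^iB^{N-1-i}$. ∎

Lemma 2.1 treats its variables as independent, whereas slicing forms satisfy linear relations. As in Schweighofer's reduction to Pólya's theorem [15], we penalize violations of the relations. Our penalty must work at all scales, and it cannot see the sign of a squared form.

Let $\nu=n+1$ and $G=2^\nu$. Let $\ell_1,\dots,\ell_k$ be linear forms spanning the dual of $\mathbb R^\nu$, with assigned exponents $e_j\in\{1,2\}$. Put
$$\mathcal R=\mathbb R[r_1^{\pm e_1},\dots,r_k^{\pm e_k}],$$
and write $E(\ell)$ for the result of substituting $r_j=\ell_j$ in $E$.

Call $I\subseteq\{1,\dots,k\}$ a *basis* if $(\ell_j)_{j\in I}$ is one, and let $(b_{I,j})_{j\in I}$ be the dual basis. For $\sigma\in\{\pm1\}^I$, define
$$w_I=\frac{\det(\ell_j:j\in I)^2}{\prod_{j\in I}r_j^2},\qquad z_{I,\sigma}=\sum_{j\in I}\sigma_j^{e_j-1}r_jb_{I,j},\qquad \Delta_{I,\sigma}=\sum_{i=1}^k\Big(1-\Big(\frac{\ell_i(z_{I,\sigma})}{r_i}\Big)^{e_i}\Big)^2.$$
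At a given point $r>0$, we let $J$ denote a basis maximizing $w_I(r)$, and we put $\lambda_I=(w_J/w_I)^{1/2}\ge1$.

**Lemma 2.2.** *For every basis $I$, the following hold.*

1. *At every $r>0$, we have $|\ell_i(b_{I,j})|\,r_j\le\lambda_Ir_i$ for all $i$ and all $j\in I$, and $\widehat\Delta_{I,\sigma}\le4k\nu^4\lambda_I^4$.*
2. *For $\sigma=(1,\dots,1)$, the substitution $r=\ell(z)$ gives $z_{I,\sigma}=z$ and $\Delta_{I,\sigma}=0$.*
3. *If $e_j=2$, then replacing $r_j$ by $-r_j$ permutes the $G$ pairs $(z_{I,\sigma},\Delta_{I,\sigma})$.*

*Proof.* If $\ell_i(b_{I,j})\ne0$, then $I'=(I\setminus\{j\})\cup\{i\}$ is a basis. Cramer's rule gives
$$|\ell_i(b_{I,j})|\,r_j/r_i=(w_{I'}/w_I)^{1/2}\le\lambda_I.$$
Consequently $\widehat\Delta_{I,\sigma}\le k(1+\nu^2\lambda_I^2)^2$, which proves part 1. Part 2 is the definition of a dual basis. In part 3, the denominator $r_j$ occurs only squared. The replacement therefore flips $\sigma_j$ if $j\in I$, and changes nothing otherwise. ∎

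*Proof of Theorem 1.2.* **Part 1.** If the linear parts of all $g_i$ and $L_j$ vanish in some direction, then $f$ is bounded on each line in that direction through $P$. Hence $f$ is invariant in that direction. After factoring out all such directions, we may assume that the linear parts span.

Let $F(x_0,x)=x_0^df(x/x_0)$. Let $\ell_1,\dots,\ell_k$, with $k=l+m+1$, consist of $x_0$ and the homogenized $g_i$, with exponent $1$, and the homogenized $L_j$, with exponent $2$. Suppose that $\ell_i(z)^{e_i}>0$ for all $i$. Then
$$|\ell_i(z'-z)|\le\frac{|\ell_i(z)|}{3\zeta}\ \text{ for all }i\quad\Longrightarrow\quad 0\le F(z')\le2^{d+1}F(z).\tag{2.3}$$
Indeed, both points dehomogenize to points of $P$, and the relative change in each $L_j$ is at most $2/(3\zeta-1)\le1/\zeta$. So Definition 1.1 applies with $\epsilon=1$.

Write $X\lesssim Y$ if $X\le(k+\zeta)^{c'}Y$, where $c'$ depends only on $n$ and $d$. Let $M_I(r)$ be the sum of the squared coefficients of the polynomial
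$$y\longmapsto F\Big(\sum_{j\in I}y_jr_jb_{I,j}\Big).$$
It is a nonzero polynomial in the $r_j^2$ with nonnegative coefficients. Up to factors depending only on $n$ and $d$, it equals the maximum of $F^2$ on
$$Q_I=\{z:|\ell_j(z)|\le r_j\text{ for all }j\in I\}.$$
Define
$$E=\sum_Iw_I^{(d+2)G}\prod_{\sigma\in\{\pm1\}^I}\big(F(z_{I,\sigma})^2+M_I\Delta_{I,\sigma}\big).$$
By Lemma 2.2(3), $E\in\mathcal R$. We claim that at every $r>0$,
$$\widehat E\ \lesssim\ w_J^{(d+2)G}M_J^G\ \lesssim\ E.\tag{2.4}$$

By Lemma 2.2(1), $Q_I\subseteq\nu\lambda_IQ_J$, so $M_I\lesssim\lambda_I^{2d}M_J$. Each factor $X$ of the product for $I$ therefore satisfies
$$\widehat X\lesssim\lambda_I^4M_I\lesssim\lambda_I^{2d+4}M_J.$$
Since $w_I\lambda_I^2=w_J$, the first inequality in (2.4) follows.

For the second inequality, note that all factors are nonnegative. It thus suffices to show that each factor $X$ for $I=J$ satisfies $M_J\lesssim X$. This is clear if $\Delta_{J,\sigma}\ge1/4$.

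Otherwise, $z=z_{J,\sigma}$ satisfies $\ell_i(z)^{e_i}>0$ and $|\ell_i(z)|\ge r_i/2$ for all $i$. By Lemma 2.2(1), $|\ell_i|\le\nu r_i$ on $Q_J$. Hence (2.3) gives $|F|\le2^{d+1}F(z)$ on $z+\frac1{6\nu\zeta}Q_J$. Dilating this box about $z$ by the factor $12\nu\zeta$ multiplies the maximum of $|F|$ by $O_{n,d}(\zeta^d)$. The dilated box contains $Q_J$, because $z\in Q_J$. Therefore $M_J\lesssim F(z)^2$, and (2.4) is proved.

The number of terms of $E$ is $\lesssim1$, and its exponents are bounded in terms of $n$ and $d$. Apply Lemma 2.1 in the variables $u_j=r_j^{e_j}$. It gives $H\in\mathcal R$, with exponents $\lesssim1$ in absolute value, such that $HE$ is nonzero and has nonnegative coefficients.

By Lemma 2.2(2), every product in $E(\ell)$ has $F^2$ as one of its factors. Choose a positive integer $a\lesssim1$ large enough to clear all denominators in $H$ and in the remaining factors. Then $(\ell_1\cdots\ell_k)^{2a}(HE)(\ell)$ is a polynomial multiple of $F$. It is also a nontrivial nonnegative combination of monomials of degree $\lesssim1$ in the $\ell_j^{e_j}$. Setting $x_0=1$ proves part 1.

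**Part 2.** Suppose first that none of the forms $g_i,L_j$ vanishes at $x\in P$, and that each has relative change at most $\delta$ from $x$ to a point $y\in\mathbb R^n$. Let $t$ be complex with $|t|<1/(\delta D)$. For each form, the ratio of its values at $x+t(y-x)$ and at $x$ has distance less than $1/D$ from $1$. Its argument is therefore less than $\arcsin(1/D)\le\pi/(2D)$ in absolute value.

Every nonzero term of the split sum then has positive real part at $x+t(y-x)$. Hence all roots $t_i$ of $t\mapsto f(x+t(y-x))$ satisfy $|t_i|\ge1/(\delta D)$, and
$$|f(y)|=f(x)\prod_i|1-1/t_i|\le(1+\delta D)^df(x).$$

If some forms vanish at $x$, they also vanish at $y$. Translate both points by the same small vector, so that $x$ moves to a point of $P$ where no form vanishes. The bound applies with a parameter that tends to $\delta$ as the translation tends to zero, so it holds in the limit. For $\delta=\epsilon/(2dD)$, we get $(1+\delta D)^d\le e^{\epsilon/2}\le1+\epsilon$. ∎

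**Remark 2.3.** Let $f$ be homogeneous and sliceable over $\mathbb R^n$ in the sense of [11], with $l\ge1$ forms and parameter $\zeta$. Then Definition 1.1 holds for the nonzero linear parts of these forms, with parameter $4l\zeta$.

Indeed, by translation and continuity as above, it suffices to treat rational $x,y$ at which each linear part has the same nonzero sign, and the logarithm of its absolute value differs by less than $\epsilon/(2l\zeta)$. The cells of [11] have logarithmic width $h=\log(1+\epsilon/\zeta)>\epsilon/(2\zeta)$. So an open set of common shifts moves all of these at most $l$ intervals off the cell boundaries. As $q$ runs through the large multiples of a common denominator of $x$ and $y$, the values $\log q$ are dense modulo $h$, and the constant terms of the forms become negligible. For some $q$, the integer points $qx$ and $qy$ therefore share a cell, and $f(y)\le(1+\epsilon)f(x)$ follows by homogeneity.

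## 3 Quotients of Split Sums

Throughout this section, $P=\mathbb R^n$ and $F$ has even degree $d$. We first show that it suffices to control cancellation locally. Take linear forms $\ell_1,\dots,\ell_k$ as in Section 2, with all $e_j=2$. Call a point *generic* if none of them vanishes there.

**Lemma 3.1.** *Let $R_1,\dots,R_p\in\mathcal R$ satisfy $R_a(\ell)=F$ for all $a$. Suppose that there is $\kappa\ge1$ such that, at every generic $z$, some $a$ satisfies $\widehat R_a(\ell(z))\le\kappa F(z)$. Then $F$ is a quotient of two split sums in $\ell_1,\dots,\ell_k$.*

*Proof.* Put
$$T=\sum_a\prod_{b\ne a}\widehat R_b,\qquad R=\sum_aR_a\prod_{b\ne a}\widehat R_b.$$
Then $R(\ell)=F\,T(\ell)$. At $r=(|\ell_i(z)|)_i$ with $z$ generic, we have
$$R\ge\frac1\kappa\prod_b\widehat R_b\ge\frac{\widehat R}{p\kappa}.$$
Small relative changes in $r$ cause uniformly small relative changes in each term of $R$. Hence there is $\delta\in(0,1)$ such that $R(r)\ge\widehat R(r)/(2p\kappa)$ whenever some $z$ satisfies $|1-\ell_i(z)^2/r_i^2|<\delta$ for all $i$.

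Define
$$U=\sum_Iw_I^{2G},\qquad Z=\sum_Iw_I^{2G}\prod_\sigma\Delta_{I,\sigma},\qquad E=UR+KZ\widehat R,$$
where $K=2k^\nu\delta^{-2G}$. By Lemma 2.2, we have $Z\in\mathcal R$ and $Z(\ell)=0$. The same lemma gives $0\le Z\le\widehat Z\le CU$ on the positive orthant, for some constant $C$. In particular, $\widehat E\le(1+KC)U\widehat R$.

Fix $r>0$. If $\Delta_{J,\sigma}<\delta^2$ for some $\sigma$, then the point $z_{J,\sigma}$ shows that $E\ge UR\ge U\widehat R/(2p\kappa)$. Otherwise $KZ\ge2k^\nu w_J^{2G}\ge2U$, and so $E\ge U\widehat R$.

Thus Lemma 2.1 applies to $E$ in the variables $r_j^2$. With the multiplier $H$ that it provides,
$$F=\frac{(HE)(\ell)}{(HUT)(\ell)}.$$
Both $HE$ and $HUT$ are nonzero and have nonnegative coefficients. It remains to multiply both by an even power of $\ell_1\cdots\ell_k$. ∎

The maps $z_v$ are the usual charts attached to flags, as in [5]. Let $y_0,\dots,y_n$ be the coordinate forms of the basis $v$. Where none of them vanishes,
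$$F=y_0^dF_v(\rho),\qquad \rho_i=y_i/y_{i-1}.$$
This identity matches the terms of $F$ in the coordinates $y$ with those of $F_v$. Moreover, if $i$ is the first index with $\ell(v_i)\ne0$ for a linear form $\ell$, then
$$\ell(z_v(\rho))=\rho_1\cdots\rho_i\;q(\rho),\quad\text{where $q$ is a polynomial with }q(0)\ne0.\tag{3.1}$$
Define the *sector*
$$S(v,\delta)=\{z:|y_i(z)|\le\delta|y_{i-1}(z)|\text{ for }i=1,\dots,n\}.$$

**Lemma 3.2.** *Assign a number $\delta(v)>0$ to every ordered basis $v$. Then finitely many of the sectors $S(v,\delta(v))$ cover $\mathbb R^{n+1}$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Fix $v_0\ne0$ and a complement of its span. By induction, there are finitely many bases $(v_1,\dots,v_n)$ of the complement such that every point satisfies the inequalities with $i\ge2$ for one of them. The finitely many inequalities with $i=1$ all hold near the line $\mathbb Rv_0$ in projective space. So finitely many sectors cover a neighborhood of this line. Compactness of projective space finishes the proof. ∎

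*Proof of Theorem 1.3.* **Part 1.** Let $f$ be sliceable, and fix $v$. Apply (3.1) to $x_0$ and the homogenized slicing forms. It gives $\eta>0$ such that $z=z_v(\rho)$ and $z'=z_v(\theta_1\rho_1,\dots,\theta_n\rho_n)$ satisfy the inequalities on the left of (2.3) whenever $0<|\rho_i|\le\eta$ and $\theta\in[1,1+\eta]^n$. Since $F$ is even, we may negate both points to ensure $x_0(z)>0$.

Hence the polynomial $\theta\mapsto F_v(\theta_1\rho_1,\dots,\theta_n\rho_n)$ is bounded by $2^{d+1}F_v(\rho)$ on a fixed box. Its coefficients are the terms of $F_v(\rho)$, which are therefore $O(F_v(\rho))$. Points with some $\rho_i=0$ follow by continuity.

Conversely, assume the domination condition. By Lemma 3.2, finitely many sectors cover $\mathbb R^{n+1}$ such that, on each of them, the absolute values of the terms of $F$ in its coordinates sum to at most $CF$. Take all coordinate forms of these sectors. If each has relative change at most $\delta$ from $z$ to $z'$, then
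$$|F(z')-F(z)|\le C\big((1+\delta)^d-1\big)F(z).\tag{3.2}$$
Restricting to $x_0=1$ shows that $f$ is sliceable.

**Part 2.** Clearly (a) implies (b). Write $F_v=\sum_sc_s\rho^s$.

*(b) implies (c).* By homogenization, $F$ is built from squares of linear forms by the same operations. Fix $v$. By (3.1), each of these squares has the form $\rho_1^2\cdots\rho_i^2\,q(\rho)^2$. Replace it by
$$\tau_1\cdots\tau_i\,q(\omega)^2,$$
where $\tau\in(0,\infty)^n$ and $\omega\in\mathbb C^n$ are independent variables. The expression for $F$ becomes a function $\Psi(\tau,\omega)$. For small real $\rho$ with nonzero entries, it satisfies $F_v(\rho)=\Psi(\rho^2,\rho)$, where $\rho^2=(\rho_1^2,\dots,\rho_n^2)$. It has two further properties.

- The function $\Psi(\tau,\cdot)$ is holomorphic on a polydisc independent of $\tau$ and positive at $0$. As $\omega\to0$, we have $\Psi(\tau,\omega)/\Psi(\tau,0)\to1$ uniformly in $\tau$.
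- There is a constant $C$ with $\Psi(\tau',0)\le C\Psi(\tau,0)$ whenever all $\tau_i'/\tau_i$ lie in $[1/4,4]$.

Both properties hold for the squares, and both pass to products. They pass to sums, because the ratio for a sum is a convex combination of the ratios for its summands. They pass to real powers, using the principal branch on a smaller polydisc.

Choose $\eta\le1$ such that $|\Psi(\tau,\omega)/\Psi(\tau,0)-1|\le1/2$ whenever all $|\omega_i|\le\eta$. For $\pi\in\{0,1\}^n$, put
$$\Psi_\pi(\tau,\omega)=2^{-n}\sum_{\sigma\in\{\pm1\}^n}\sigma^\pi\,\Psi(\tau,\sigma_1\omega_1,\dots,\sigma_n\omega_n).$$
This function is odd in each $\omega_i$ with $\pi_i=1$, so $\Psi_\pi/\omega^\pi$ is holomorphic. By the maximum principle, its modulus on the polydisc is at most $2\eta^{-n}\Psi(\tau,0)$. Substituting $\tau=\rho^2$ and $\omega=\rho$ gives
$$\Big|\sum_{s\equiv\pi\ (\mathrm{mod}\ 2)}c_s\rho^{s-\pi}\Big|\le2\eta^{-n}\Psi(\rho^2,0).$$

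Apply this bound at $(\theta_1\rho_1,\dots,\theta_n\rho_n)$ for $\theta\in[1,2]^n$ and small $\rho$. By the second property and the comparison of norms, each individual term $c_s\rho^{s-\pi}$ is $O(\Psi(\rho^2,0))$. Since $s-\pi=2\lfloor s/2\rfloor$ and $\Psi(\rho^2,0)\le2F_v(\rho)$, condition (c) follows.

*(c) implies (a).* For each $v$, we have the identity
$$F=\sum_sc_s\,y_0^d\prod_{i=1}^n\Big(\frac{y_i}{y_{i-1}}\Big)^{2\lfloor s_i/2\rfloor}\prod_{i:\,s_i\text{ odd}}\frac{(y_{i-1}+y_i)^2-(y_{i-1}-y_i)^2}{4y_{i-1}^2}.$$
The right side is a Laurent polynomial $R_v$ in the squares of the forms $y_i$ and $y_{i-1}\pm y_i$. At points where these forms are nonzero,
$$\widehat R_v\le y_0^d\sum_s|c_s|\,\rho^{2\lfloor s/2\rfloor}\prod_{i:\,s_i\text{ odd}}\frac{1+\rho_i^2}{2}.$$
By (c), this is at most a constant multiple of $F$ on some sector $S(v,\delta(v))$. Select a finite cover by Lemma 3.2, and let $\ell_1,\dots,\ell_k$ be all forms used in the corresponding $R_v$. Lemma 3.1 applies, and setting $x_0=1$ gives (a). ∎

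We finish with examples on both sides of the criterion.

**Example 3.3.** The Motzkin polynomial $M=x^4y^2+x^2y^4-3x^2y^2+1$ satisfies (a). Its homogenization is
$$F=(x^4+x^2y^2-3x^2z^2)\,y^2+z^6.$$
The four zeros $(\pm1,\pm1,1)$ are nondegenerate. The proof of Corollary 1.4 therefore verifies (c) unless $v_0$ is a multiple of $(1,0,0)$ or $(0,1,0)$, the remaining zeros. In the first case, (3.1) gives
$$F_v=\rho^{2a}q_1+\rho^{6b}q_2,\qquad a,b\in\{0,1\}^2,\quad q_1(0),q_2(0)>0.$$
Every monomial of $F_v$ is a multiple of one of the dominated even monomials $\rho^{2a}$ and $\rho^{6b}$, so (c) holds. The second case is symmetric.

The treatment of $M$ in [11] takes $(x^2+y^2-2)^2$ to be convex, which it is not. The FPTAS claimed there nevertheless exists, because $M$ itself is sliceable with the six integer forms $x,y,1\pm x,1\pm y$. To see this, put $p=x^2-1$, $q=y^2-1$ and $T=p^2+pq+q^2$. Then
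$$M=T+p^2q+pq^2=y^2T-q^3=x^2T-p^3.$$
Use the first expression if $p,q\ge0$, the second if $q\le0$, and the third if $p\le0$. In each case, the terms are products of the six forms up to sign, and their absolute values sum to at most $3M$. Sliceability follows as in (3.2).

**Example 3.4.** The polynomial $1+xy+x^2y^2$ divides $1+x^2y^2+x^4y^4$, so it is sliceable by Theorem 1.2. In the chart $(x,y,z)=(\rho_1\rho_2,1,\rho_1)$, its homogenization becomes
$$F_v=\rho_1^4+\rho_1^3\rho_2+\rho_1^2\rho_2^2.$$
The middle monomial rounds down to $\rho_1^2$, which is not dominated. Hence this polynomial cannot be built from squares of affine forms by sums, products and powers.

The obstruction can also come from a term that is negligible near the zero. The polynomial $f=x^2+xy^4+y^6+y^8$ satisfies $\widehat f(|x|,|y|)\le3f(x,y)$, so it is sliceable with the forms $x$ and $y$. Moreover, $xy^4=o(f)$ at the origin. Yet in the chart $(x,y)=(\rho_1\rho_2,\rho_1)$, this term becomes $\rho_1^5\rho_2$ and rounds down to $\rho_1^4$. Since $F_v(\rho_1,0)=\rho_1^6+\rho_1^8$, condition (c) fails.
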